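# On the attainable level of conservatism for Yule–Walker equations affected by data uncertainty and implementation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pınar and Arıkan approximated least squares problems with uncertain data and an inexactly implemented solution by semidefinite programs, and applied them to the Yule–Walker equations of signal modeling. We study how far the level of conservatism can be reduced in that application when the autocorrelation error and the implementation error are both bounded in the Euclidean norm. Either error alone admits an exact semidefinite formulation. With both present, the answer depends on the dimension of the signal. For two-dimensional signals with $n$ unknown coefficients, no polynomial-time method attains the level $1+n^{-a}$, for any fixed $a>0$, unless P = NP. Under the Exponential Time Hypothesis, none attains any constant level. For one-dimensional signals, the semidefinite construction can lose a factor of order $\sqrt m$ on $m$ equations. Nevertheless, every fixed level $1+\eta$, $\eta>0$, is attained with polynomially many real arithmetic operations and eigenvalue computations.

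*AMS classification:* 15B05; 65F20; 68Q17; 90C22

*Keywords:* Least squares; Toeplitz matrices; Implementation errors; Robustness; Hardness of approximation; Displacement structure

## 1. Introduction

This paper concerns the least squares problem $\min_x\|Ax-b\|_2$ with data of Yule–Walker type,

$$A=(r(i-j))_{i\in\mathcal I,\,j\in\mathcal J},\qquad b=-(r(i))_{i\in\mathcal I}.$$

Here $r:\mathbb Z^d\to\mathbb R$ is an even, finitely supported sequence of estimated autocorrelations, and the sets $\mathcal I,\mathcal J\subset\mathbb Z^d\setminus\{0\}$ have $m$ and $n$ elements. Write $T(r)=(-b,A)$. The estimate is subject to an even error $\Delta r$, and the solution to an implementation error $\Delta x$. For $\gamma>0$ and $\epsilon\ge0$, the robust counterpart is

$$\mathrm{Opt}(\gamma)=\min_xF_\gamma(x),\qquad F_\gamma(x)=\max_{\|\Delta r\|_2\le\gamma,\ \|\Delta x\|_2\le\epsilon}\|T(r+\Delta r)(1,x+\Delta x)\|_2. \tag{1}$$

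By Parseval's identity, $\gamma$ bounds the $L^2$ error of the power spectrum. We treat two cases.

* *One-dimensional signals:* $\mathcal J=\{1,\dots,n\}$ and $\mathcal I=\{q+1,\dots,q+m\}$, with $0\le q\le n\le m$. These are the modified Yule–Walker equations of [17, Section 3]. For $q=n$, the matrix $T(r)$ is an arbitrary Toeplitz matrix, and larger $q$ gives nothing new.
* *Two-dimensional signals (images):* $\mathcal I=\mathcal J=\{0,\dots,p-1\}^2\setminus\{0\}$.

Each source of error is well understood separately. For $\epsilon=0$, problem (1) is a structured robust least squares problem, which El Ghaoui and Lebret [7] write as a semidefinite program (SDP). For $\gamma=0$, an SDP is given by Lewis [13]. Pınar and Arıkan [17] treat the two errors together by means of an approximation due to Ben-Tal and Nemirovski [5]. Their bound on its level of conservatism grows like $\sqrt{m+n+1}$. The NP-hardness result that motivates this approximation concerns linear matrix inequalities with arbitrary coefficients, and does not apply to (1).

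Later tractability results cover other uncertainty sets without implementation errors [6,11], or norms of matrices under box uncertainty [12]. General algorithms for maximizing cubic forms over spheres improve on the square root of the dimension only by a logarithmic factor [19]. Rump [18] determines the distance to singularity under Toeplitz perturbations, but measures them in the spectral norm. We know of neither a hardness result nor a dimension-free guarantee for (1).

Our main results are Theorems 2 and 3. Theorem 2 is a lower bound for images: under the Exponential Time Hypothesis (ETH), the level of conservatism of every polynomial-time method is unbounded. This holds for every fixed $\epsilon>0$ and for true autocorrelation sequences. Theorem 3 shows that in one dimension the level can be brought arbitrarily close to 1 at polynomial cost in real arithmetic. The method is not an SDP, and we make no claim that it is practical.

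Section 2 contains the lower bounds and Section 3 the approximation scheme. Throughout, $C$ denotes an absolute constant whose value may change from line to line, and $\mathbf 1$ is the all-ones vector. The sequence $\delta_0$ is the unit impulse. Norms of periodic functions refer to normalized Lebesgue measure.

## 2. Lower bounds on the level of conservatism

We measure conservatism as in [5,17], by the enlargement of the data uncertainty, but allow any algorithm.

**Definition 1.** A method is *$\alpha$-conservative* if, given the data and a tolerance $\beta>0$, it returns a pair $(x,t)$ with

$$F_\gamma(x)\le t\le\mathrm{Opt}(\alpha\gamma)+\beta .$$

Solving an $\alpha$-conservative approximate robust counterpart of (1), in the sense of [17, Definition 2], is such a method.

We shall use the following fact from [13], which is inequality (7) of [17]. For $\xi=(v,s,u)\in\mathbb R^{\mathcal I}\times\mathbb R\times\mathbb R^{\mathcal J}$, put $y(\xi)=s(1,x)+\epsilon(0,u)$. Then $F_0(x)\le t$ if and only if the quadratic form

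$$\mathscr A_\mu(\xi)=t\|v\|_2^2+(t-\mu)s^2+\mu\|u\|_2^2+2v^{\mathrm T}T(r)y(\xi) \tag{2}$$

is positive semidefinite for some $\mu$.

### 2.1. The semidefinite approximation applied to white noise

Let $g_1,g_2,\dots$ be an orthonormal basis of the even perturbations on the relevant lags, and let $\mathscr B_k$ be the matrix of the form $2v^{\mathrm T}T(g_k)y(\xi)$. Applied to (1), the construction of [17, Section 2.1] minimizes $t$ over $(x,t,\mu)$ subject to

$$\begin{bmatrix}\mathscr A_\mu&\gamma\mathscr B_1&\gamma\mathscr B_2&\cdots\\ \gamma\mathscr B_1&\mathscr A_\mu\\ \gamma\mathscr B_2&&\mathscr A_\mu\\ \vdots&&&\ddots\end{bmatrix}\succeq0. \tag{3}$$

**Proposition 1.** *If (3) is $\alpha$-conservative for one-dimensional signals with $q=n$, then $\alpha\ge\sqrt m/(1+\epsilon\sqrt n)$.*

**Proof.** Take $r=\delta_0$. Only positive lags occur in $T$, so $T(r)=0$. Test (3) on a vector whose first block is $(0,1,0)$ and whose other blocks are $(v_k,0,0)$. Minimizing over the $v_k$ and using $\mu\ge0$ gives

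$$t^2\ge\gamma^2\sum_k\|T(g_k)(1,x)\|_2^2=\gamma^2m(1+\|x\|_2^2)/2 .$$

On the other hand, Young's convolution inequality gives $F_{\alpha\gamma}(0)\le\alpha\gamma(1+\epsilon\sqrt n)/\sqrt2$. □

### 2.2. Arbitrary polynomial-time methods for two-dimensional signals

In this subsection the data are rational and running time is measured in the Turing model. Let $\|B\|_{2\to4}=\max_{\|c\|_2=1}\|Bc\|_4$. We need a result of Barak et al. [3, Theorem 2.5 and Section 9].

**Theorem 1** [3]. *For some constant $a_0$, it is NP-hard to approximate the $2\to4$ norm of a $k\times k$ matrix within a factor $1+k^{-a_0}$. Under ETH, for every fixed $a<1/2$, no polynomial-time algorithm approximates it within a factor $\exp(\log^ak)$.*

Our lower bound is the following.

**Theorem 2.** *Fix a rational $\epsilon>0$ and consider (1) for two-dimensional signals.*

1. *For every fixed $a>0$, there is no polynomial-time $(1+n^{-a})$-conservative method unless P = NP.*
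2. *Under ETH, for every fixed $0<a<1/2$, there is no polynomial-time $\exp(\log^an)$-conservative method.*

*Both statements hold for instances in which $r$ has a strictly positive power spectrum and every input number has $O(\log n)$ bits.*

The proof encodes an arbitrary subspace in the zero set of bivariate trigonometric polynomials. For a nonzero subspace $W\subset\mathbb R^k$, put

$$\kappa(W)=\max_{0\ne c\in W}\|c\|_4^2/\|c\|_2^2\ \ge\ k^{-1/2}.$$

The maximum over the complexification $W_{\mathbb C}$ is the same, because $\|c\|_4^2\le\|\operatorname{Re}c\|_4^2+\|\operatorname{Im}c\|_4^2$.

Let $p$ be odd, let $\mathcal P=\{0,\dots,p-1\}^2$, and let $j_0$ be the center of $\mathcal P$. For $y\in\mathbb R^{\mathcal P}$, write $\hat y(z)=\sum_jy_je^{\mathrm i\langle j-j_0,z\rangle}$.

**Proposition 2.** *Let $W\perp\mathbf 1$ and $p\ge Ck^4$. There is a set $Z$ of at most $p^2$ points of the torus such that $\mathcal K=\{y\in\mathbb R^{\mathcal P}:\hat y=0\text{ on }Z\}$ has the following properties, where*

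$$K_\pm=\tfrac{\sqrt2}{3}\,p\,\kappa(W)\,(1\pm Ck^2/\sqrt p).$$

*(a) For all $y\in\mathbb R^{\mathcal P}$, $\sum_{z\in Z}|\hat y(z)|^2\ge p^{-C}\operatorname{dist}(y,\mathcal K)^2$.*

*(b) Every unit vector $y\in\mathcal K$ has $\|\hat y\|_4^2\le K_+$. Some unit vector $y\in\mathcal K$ with $y_0=0$ has $\|\hat y\|_4^2\ge K_-$.*

*The points of $Z$ can be computed to any inverse polynomial accuracy in polynomial time from approximations to the orthogonal projector $P_W$.*

**Proof.** *Construction.* The matrix $G=I-P_W+2\mathbf 1\mathbf 1^{\mathrm T}$ has entries in $[1,3]$ and kernel $W$. Its nonzero eigenvalues are at least 1.

Call the multiples of $2\pi/p$ *grid points*, and let

$$D(\theta)=\frac{\sin(p\theta/2)}{p\sin(\theta/2)} .$$

This trigonometric polynomial has degree $(p-1)/2$, equals 1 at 0, and vanishes at the other grid points modulo $2\pi$.

Put $\theta_i=2\pi(i+1)/p$ for $0\le i\le k$. Choose multiples $\phi_1,\dots,\phi_k\in(0,\pi)$ of $4\pi/p$ such that the $2k$ points $\pm\phi_l$ are at least $1/k$ apart modulo $2\pi$. For $\phi_*=-\pi/p$ we have $D(\phi_*-\phi_l)\in[1/p,1]$. Define positive weights

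$$w_{0l}=1,\qquad w_{il}=\frac{G_{il}}{p^2D(\phi_*-\phi_l)}\in[p^{-2},3/p]\quad(1\le i,l\le k),$$

and set

$$P_l(\theta)=\sum_{i=0}^k(-1)^iw_{il}D(\theta-\theta_i)=-\frac{\sin(p\theta/2)}{p}\,h_l(\theta),\qquad h_l(\theta)=\sum_{i=0}^k\frac{w_{il}}{\sin((\theta-\theta_i)/2)} .$$

The polynomial $P_l$ vanishes at $p-k-1$ grid points and changes sign in each of the $k$ intervals $(\theta_{i-1},\theta_i)$. It therefore has exactly $p-1$ distinct zeros.

The set $Z$ consists of

* the points $(\zeta,\phi_l)$ with $P_l(\zeta)=0$;
* the pairs of grid points $(\theta,\phi)$ with $\phi\in[0,\pi)\setminus\{\phi_1,\dots,\phi_k\}$;
* the *check points* $(\theta_i,\phi_*)$, $1\le i\le k$.

Let $Q_l(\theta,\phi)=P_l(\theta)D(\phi-\phi_l)$. For $c\in\mathbb C^k$, let $y^c$ be the real array with

$$\hat y^c(z)=\sum_l\big(c_lQ_l(z)+\bar c_lQ_l(-z)\big).$$

This function vanishes at the points of the first two kinds. Since $P_l(-\theta_i)=0$, its values at the check points are

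$$\hat y^c(\theta_i,\phi_*)=(-1)^ip^{-2}(Gc)_i. \tag{4}$$

Hence $\mathcal K':=\{y^c:c\in W_{\mathbb C}\}\subset\mathcal K$.

*Proof of (a).* We have $|P_l'|\le p$ and $|P_l(\theta_i)|\ge p^{-2}$. Thus every zero $\zeta$ of $P_l$ is at least $p^{-3}$ away from $\theta_0,\dots,\theta_k$. Positivity of the weights gives $h_l\ge1$ on $(\theta_k,\theta_0+2\pi)$, and $h_l'\le-1/2$ on each $(\theta_{i-1},\theta_i)$. It follows that $|P_l'(\zeta)|\ge p^{-C}$ at every zero, and that the zeros can be located by bisection from approximate data.

The Lagrange polynomial of $\zeta$, for interpolation at $\theta_0$ and the zeros of $P_l$, is

$$\frac{P_l(\theta)}{\sin((\theta-\zeta)/2)}\cdot\frac{\sin((\theta-\theta_0)/2)}{2P_l'(\zeta)\sin((\zeta-\theta_0)/2)} .$$

By the preceding estimates, it is bounded by $p^C$.

Now suppose that $|\hat y|\le1$ on $Z$, and put $c_l=\hat y(\theta_0,\phi_l)$. Interpolation gives $|\hat y-\hat y^c|\le p^C$ on the lines $\phi=\phi_l$. Using the points of the second kind and the symmetry $\hat y(-z)=\overline{\hat y(z)}$, we obtain this bound at all pairs of grid points, and hence everywhere. By (4),

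$$\operatorname{dist}(c,W_{\mathbb C})\le\|Gc\|_2\le p^C .$$

Therefore $\operatorname{dist}(y,\mathcal K')\le p^C$. By homogeneity, $\mathcal K=\mathcal K'$ and (a) holds.

*Proof of (b).* Let $s\in\{2,4\}$. Let $Q_l^0$ equal $D(\theta-\theta_0)D(\phi-\phi_l)$ on the strip $|\phi-\phi_l|<1/(2k)$, and zero elsewhere. Outside the strip, $|D(\phi-\phi_l)|\le2\pi k/p$, whereas $\|D\|_s\ge p^{-1/2}$. Also $\sum_{i\ge1}w_{il}\le3k/p$. Hence

$$\|Q_l-Q_l^0\|_s\le C\frac{k}{\sqrt p}\|D\|_s^2,\qquad \|Q_l^0\|_s=\big(1+O(k/\sqrt p)\big)\|D\|_s^2 .$$

The $2k$ functions $Q_l^0(\pm z)$ have disjoint supports, and $\|c\|_1\le k\|c\|_s$. Consequently

$$\|\hat y^c\|_s=2^{1/s}\|D\|_s^2\,\|c\|_s\,\big(1+O(k^2/\sqrt p)\big).$$

Since $\|D\|_2^2=1/p$ and $\|D\|_4^4=(2p^2+1)/(3p^3)$, the upper bound follows. For the lower bound, take $c$ attaining $\kappa(W)$. The coefficient $y^c_0$ is a real-linear functional of $c$, so it vanishes after $c$ is multiplied by a suitable complex number of modulus one. □

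**Proof of Theorem 2.** Suppose that an $\alpha$-conservative method is available, where $\alpha\le n$. Let $B$ be a $k_0\times k_0$ matrix, scaled so that its spectral norm lies in $[1/4,1/2]$. Then $\|B\|_{2\to4}^4\ge1/(256k_0)$.

Put $B'=(I-B^{\mathrm T}B)^{1/2}$. Let $W$ be the range of the isometry $c\mapsto2^{-1/2}(w,-w)$, where $w$ consists of $Bc$ followed by $L$ copies of $L^{-1/2}B'c$. Then $W\subset\mathbb R^k$ with $k=2k_0(L+1)$, $W\perp\mathbf 1$, and

$$\|B\|_{2\to4}^4\le2\kappa(W)^2\le\|B\|_{2\to4}^4+1/L. \tag{5}$$

Take $Z$ from Proposition 2 and put $\nu=1/(8p^4)$. Define

$$r(j)=\delta_0(j)-\nu\sum_{z\in Z}\cos\langle j,z\rangle\quad(j\in\mathcal P-\mathcal P),$$

and $r(j)=0$ elsewhere. Then $\|r-\delta_0\|_1\le1/2$, so the power spectrum is at least $1/2$.

For an even sequence $g$, write $R(g)=(g(i-j))_{i,j\in\mathcal P}$. Its spectral norm is at most $p\|g\|_2$. Moreover,

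$$y^{\mathrm T}R(r)y=\|y\|_2^2-\nu\sum_{z\in Z}|\hat y(z)|^2,\qquad\max_{\|g\|_2\le1}y^{\mathrm T}R(g)y=\|\hat y\|_4^2. \tag{6}$$

The second identity holds because the autocorrelation of $y$ is even and has Fourier transform $|\hat y|^2$.

Let $\varrho(\gamma)$ be the maximum of $\|A+\Delta A\|_2$ over $\|\Delta r\|_2\le\gamma$. The matrix $A+\Delta A$ is obtained from $R(r+\Delta r)$ by deleting the row and column indexed by 0. By (6) and (b), $\varrho(\gamma)\ge1+\gamma K_-$.

Conversely, let $y$ be a unit vector at distance $e$ from $\mathcal K$. By (6), (a) and (b),

$$y^{\mathrm T}R(r+\Delta r)y\le1-p^{-C}e^2+\gamma K_++3p\gamma e .$$

There is a number $\gamma_0=p^{-C}$ such that, for $\gamma\le\gamma_0$, the right side is at most $1+\gamma(K_++1)$ and $R(r+\Delta r)\succeq0$. For these $\gamma$ we have $\varrho(\gamma)\le1+\gamma(K_++1)$.

The symmetry $\Delta x\mapsto-\Delta x$ gives $F_\gamma(x)\ge\epsilon\varrho(\gamma)$ for every $x$. The nominal solution $x_0=A^{-1}b$ has $\|x_0\|_1\le1$, since $\|r-\delta_0\|_1\le1/2$. Young's inequality then gives $F_\gamma(x_0)\le\epsilon\varrho(\gamma)+2\gamma$. Thus

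$$K_-\le\frac{\mathrm{Opt}(\gamma)-\epsilon}{\epsilon\gamma}\le K_++1+\frac2\epsilon\qquad(0<\gamma\le\gamma_0). \tag{7}$$

Take $\gamma=\gamma_0/p^2$ and $\beta=\epsilon\gamma$. Round $r$ on $\mathcal P-\mathcal P$ to an even rational sequence within distance $\gamma/p$. This needs $O(\log p)$ bits per entry and keeps the spectrum positive. The value $t$ returned for the rounded instance lies between $\mathrm{Opt}((1-1/p)\gamma)$ and $\mathrm{Opt}((\alpha+1/p)\gamma)+\beta$, both evaluated for the unrounded $r$.

By (5) and (7), $t$ determines $\|B\|_{2\to4}$ within a factor

$$\sqrt\alpha\,\big(1+O(k_0/L+k^2/\sqrt p)\big),$$

where the implied constant depends only on $\epsilon$. Choose $L$, and then $p$, as sufficiently large polynomials in $k_0$. Since $n=p^2-1$, both assertions follow from Theorem 1. □

## 3. An approximation scheme for one-dimensional signal modeling

In this section we count operations of exact real arithmetic, and charge an eigenvalue problem a cost polynomial in its order.

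**Theorem 3.** *For one-dimensional signals and every $\eta\in(0,1/2]$, there is a $(1+\eta)$-conservative method for (1) that uses at most*

$$C\exp\big(C\log^7(1/\eta)\big)\,(m\Lambda)^C$$

*operations, where $\Lambda=\log(2+\|r\|_2+\epsilon+\gamma+\gamma^{-1}+\beta^{-1})$.*

The comparison is with the exact counterpart (1). In particular, we do not require one multiplier $\mu$ to serve all perturbations, as inequality (9) of [17] does.

The proof uses the fact that Toeplitz structure produces interactions of low numerical rank between separated frequency bands. This is familiar from fast linear solvers [4,14] and rests on multipole expansions [8]. We combine it with randomly shifted dyadic intervals [2,15] and with the trimming of lists in dynamic programming [10]. The main difficulty is to control the errors relative to the optimum of a nonconvex quartic problem, without any assumption on conditioning.

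### 3.1. Forms with displacement structure

Let $H$ be a Euclidean space of dimension at most $N$, where $N\ge3$. Let $J$ be a self-adjoint operator on $H$ with $\|J\|\le1$, and put $\lambda_j=\cos(2\pi j/N)$ for $j\in\mathbb Z/N\mathbb Z$. Suppose that linear maps $E_j:H\to\mathbb R^6$ and $\Gamma:H\to\mathbb R^{16}$ satisfy

$$E_jJc=\lambda_jE_jc\qquad\text{for all }j\text{ and all }c\in\ker\Gamma. \tag{8}$$

A *local form* of degree $h\in\{1,2,3,4\}$ is an expression

$$\Psi(c)=\sum_j\psi_j(E_jc,\dots,E_jc),$$

where the $\psi_j$ are symmetric $h$-linear forms. Its *size* is

$$\|\Psi\|=\max_{\|c\|\le1}\sum_j|\psi_j(E_jc,\dots,E_jc)| .$$

**Proposition 3.** *Given at most eight local forms and $\eta\in(0,1/2]$, one can compute a finite list in $H$ with the following property. For every $c$ with $\|c\|\le1$, some member $c'$ of the list satisfies*

$$\|c'\|^2\le\|c\|^2+\eta,\qquad|\Psi(c')-\Psi(c)|\le\eta\|\Psi\|\quad\text{for each given }\Psi .$$

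*The computation takes at most $N^C\exp(C\log^7(1/\eta))$ operations. The sizes $\|\Psi\|$ need not be known.*

We prepare the proof with three lemmas. For an array $z=(z_j)$ of vectors in $\mathbb R^6$, let $[z]$ be the infimum of $(\sum_\nu\|c^\nu\|^2)^{1/2}$ over all finite representations

$$z_j=\sum_\nu a_{j\nu}E_jc^\nu,\qquad\sum_\nu a_{j\nu}^2\le1\quad\text{for all }j .$$

This quantity is modeled on the factorization norm of Schur multipliers, and may be infinite. It satisfies the triangle inequality: concatenate two representations, multiplying their coefficients and dividing their vectors by $\sqrt\vartheta$ and $\sqrt{1-\vartheta}$, and optimize over $\vartheta$. For $Ec=(E_jc)_j$ we have $[Ec]\le\|c\|$.

**Lemma 1.** $\sum_j|\psi_j(z^1_j,\dots,z^h_j)|\le C\|\Psi\|\,[z^1]\cdots[z^h]$.

**Proof.** For $z^i=Ec^i$, the polarization formula bounds the left side by $C\|\Psi\|\prod_i\|c^i\|$.

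In general, represent $z^i$ by vectors $c^{i\nu}$. Put $c^i=\sum_\nu\pm c^{i\nu}$ with independent random signs, and let $X_j=\psi_j(E_jc^1,\dots,E_jc^h)$. The Cauchy–Schwarz inequality gives

$$|\psi_j(z^1_j,\dots,z_j^h)|\le(\mathbb EX_j^2)^{1/2}.$$

Bonami's inequality $\mathbb EX_j^4\le9^h(\mathbb EX_j^2)^2$ [16, Chapter 9] and Hölder's inequality bound the right side by $3^h\,\mathbb E|X_j|$. Now sum over $j$ and apply the first case, using independence and $\mathbb E\|c^i\|\le(\sum_\nu\|c^{i\nu}\|^2)^{1/2}$. □

Put $L=\lceil2\log_2N\rceil$. Let $\delta\in(0,1/8]$, and let $\tau\le1/4$ be a power of two. A *shift* is a multiple $\lambda_*\in(-3,-1]$ of $\tau2^{2-L}$. Repeated bisection of $[\lambda_*,\lambda_*+4)$ gives intervals of levels $0,\dots,L$. Distinct values of $\lambda_j$ differ by at least $8/N^2$. Hence an interval of level $L$, called a *leaf*, contains $\lambda_j$ for at most two indices $j$.

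The *core* of an interval $I$ is obtained by removing a half-open piece of length $\tau|I|$ from each end. A point is *good* if it lies in a core at each of the levels $1,\dots,L$. A given point of $[-1,1]$ fails to be good for at most a fraction $2\tau L$ of the shifts. Let $H_{\mathrm g}$ be the span of the eigenvectors of $J$ with good eigenvalues. By averaging, every $c$ has a shift for which

$$\operatorname{dist}(c,H_{\mathrm g})^2\le2\tau L\|c\|^2. \tag{9}$$

Fix a shift and a level $l\ge1$, and work inside $H_{\mathrm g}$. Write $H_I$ for the spectral subspace of $J$ belonging to an interval $I$, and $c_I$ for the component of $c$ in it. For $I$ of level $l$ and $\lambda_j\in I$, put

$$E_j^{\mathrm{in}}c=E_jc_I,\qquad E_j^{\mathrm{out}}c=E_j(c-c_I).$$

Then $[E^{\mathrm{in}}c]\le\|c\|$ and $[E^{\mathrm{out}}c]\le2\|c\|$.

Cut each $I$ at the distances $\tau|I|,2\tau|I|,4\tau|I|,\dots,|I|/2$ from its ends. This gives $2\log_2(1/\tau)$ half-open *pieces* $P$, with centers $\zeta_P$ and half-lengths $\rho_P\le|I|/8$.

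Suppose that $\lambda$ lies in an interval $i\ge1$ places away from $I$. Then $|\lambda-\zeta_P|\ge3i\rho_P$ for the pieces in the core of $I$. If $\lambda$ is good, the same holds for the two end pieces. Let $k$ be the least positive integer with $7\log_2(1/\tau)\,9^{-k}\le\delta^2$. Summing over $i$ gives

$$\sum_P\Big(\frac{\rho_P}{\lambda-\zeta_P}\Big)^{2k}\le\delta^2. \tag{10}$$

Here $P$ ranges over the core pieces of the level-$l$ intervals not containing $\lambda$, or over all their pieces if $\lambda$ is good. Put $R=32k\log_2(1/\tau)$.

**Lemma 2.**

*(a) If $\Gamma J^ic_P=0$ for all pieces $P$ and all $0\le i<k$, then $[E^{\mathrm{out}}c]\le\delta\|c\|$.*

*(b) One can compute linear maps $\tilde E_j$, and subspaces $U_I\subset H_{\mathrm g}$ of dimension at most $R$, such that $[E^{\mathrm{out}}c-\tilde Ec]\le\delta\|c\|$ for all $c$, and $\tilde E_j$ vanishes on $U_I^\perp$ when $\lambda_j\in I$.*

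**Proof.** By (8), $\lambda_jE_j-E_jJ=B_j\Gamma$ for suitable matrices $B_j$. Telescoping gives

$$(\lambda_j-\zeta)^kE_j-E_j(J-\zeta)^k=\sum_{i=0}^{k-1}(\lambda_j-\zeta)^{k-1-i}B_j\Gamma(J-\zeta)^i. \tag{11}$$

(a) Put $c^P=\rho_P^{-k}(J-\zeta_P)^kc_P$, so that $\sum_P\|c^P\|^2\le\|c\|^2$. Only core pieces have $c_P\ne0$. For $\lambda_j\in I$, identity (11) gives

$$E_j^{\mathrm{out}}c=\sum_{P\not\subset I}\Big(\frac{\rho_P}{\lambda_j-\zeta_P}\Big)^kE_jc^P,$$

with the sum taken over core pieces. The assertion follows from (10).

(b) For a piece $P\subset I$, now put $c^P=\rho_P^k(J-\zeta_P)^{-k}(c-c_I)$, the inverse being taken on $H_I^\perp$. Applying (10) to each good eigenvalue gives $\sum_P\|c^P\|^2\le\delta^2\|c\|^2$. For $\lambda_j\in P$, define

$$\tilde E_jc=E_j^{\mathrm{out}}c-\Big(\frac{\lambda_j-\zeta_P}{\rho_P}\Big)^kE_jc^P .$$

The coefficient has modulus at most 1, which proves the error bound. Apply (11) to $\rho_P^{-k}c^P$. It shows that $\tilde E_jc$ is a linear function of the $16k$ coordinates of the vectors $\Gamma(J-\zeta_P)^ic^P$, $0\le i<k$. Let $U_I$ be the orthogonal complement of the common kernel of these functionals of $c$, taken over all $P\subset I$. □

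Fix an orthonormal basis of each $U_I$. For a given form $\Psi$ of degree $h$, a *moment of degree* $i\in\{1,\dots,h\}$ is a function

$$\chi(w)=\sum_{j:\lambda_j\in I}\psi_j(\underbrace{E_jw,\dots,E_jw}_{i},\tilde E_ju_1,\dots,\tilde E_ju_{h-i}),\qquad w\in H_I,$$

where $u_1,\dots,u_{h-i}$ are basis vectors of $U_I$. There are at most $CR^3$ moments for each $I$. Since $[\tilde Eu]\le3\|u\|$, Lemma 1 gives

$$|\chi(w)|\le C\|\Psi\|\,\|w\|^i. \tag{12}$$

Consider the following linear maps on $H_I$:

* the moments of degree 1;
* the maps $w\mapsto\Gamma J^iw_P$, for $P\subset I$ and $0\le i<k$;
* if $I$ is a leaf, the maps $E_j$ with $\lambda_j\in I$.

Let $\Pi_I$ be the orthogonal projector in $H_I$ whose kernel is their common kernel. Its rank is at most $CR^3$.

Put $\omega(w)^2=\|w\|^2+|I|$ for $w\in H_I$. We say that $w'\in H_I$ *matches* $w$ if

$$\|w'\|^2\le\|w\|^2+\delta\,\omega(w)^2,\qquad\|\Pi_I(w'-w)\|\le\delta\,\omega(w),$$

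and every moment of degree at least 2 satisfies

$$|\chi(w')-\chi(w)|\le\delta R^{-1}\|\Psi\|\,\omega(w)^2 .$$

The next lemma allows all blocks of a level to be replaced at once, with an error independent of their number.

**Lemma 3.** *Let $\|c\|\le2$, and let $c'_I$ match $c_I$ for every $I$ of level $l$. Then $\|c'\|^2\le\|c\|^2+8\delta$ and $|\Psi(c')-\Psi(c)|\le C\delta\|\Psi\|$.*

**Proof.** We have $\sum_I\omega(c_I)^2\le8$, which gives the first claim.

Write $c'-c=e+e'$, where $e=\sum_I\Pi_I(c'_I-c_I)$. Then $\|e\|\le3\delta$ and $\|e'\|\le5$, and Lemma 2(a) applies to $e'$. Hence $[E^{\mathrm{out}}(c'-c)]\le C\delta$. By Lemma 2(b),

$$[Ew-E^{\mathrm{in}}w-\tilde Ec]\le C\delta\qquad\text{for both }w=c\text{ and }w=c' .$$

For these two vectors, Lemma 1 shows that $\Psi(w)$ is within $C\delta\|\Psi\|$ of $\sum_{i=0}^h\binom hi\Psi_i(w)$, where

$$\Psi_i(w)=\sum_j\psi_j(\underbrace{E_j^{\mathrm{in}}w,\dots,E_j^{\mathrm{in}}w}_{i},\tilde E_jc,\dots,\tilde E_jc).$$

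The term $\Psi_0$ does not depend on $w$. For $i\ge1$, expand $\tilde E_jc=\sum_u\langle c,u\rangle\tilde E_ju$ in the basis of $U_I$. This writes $\Psi_i(w)$ as a combination of the moments $\chi(w_I)$ of degree $i$.

It follows that the linear function $\Psi_1$ vanishes on $e'$, while $|\Psi_1(e)|\le C\delta\|\Psi\|$ by Lemma 1. For $i\ge2$, the coefficients belonging to one interval have absolute sum at most $(2\sqrt R)^{h-i}\le4R$. Therefore

$$|\Psi_i(c')-\Psi_i(c)|\le4\delta\|\Psi\|\sum_I\omega(c_I)^2\le32\delta\|\Psi\|.\qquad\square$$

**Proof of Proposition 3.** Take $\delta$ of order $\eta/L$ and $\tau$ of order $\eta^2/L$, with sufficiently small constants. Let $D=CR^3$ bound the rank of $\Pi_I$ plus the number of moments. For every shift we build lists $\mathcal L_I\subset H_I$, starting from the leaves.

For a leaf, choose $\mathcal L_I$ so that every $w$ in the unit ball of the range of $\Pi_I$ is within $\delta\omega(w)$ of a member. Cubic grids for the balls of radii $1,2^{-1},\dots,2^{-L}$ achieve this with $(L+1)(CD/\delta)^D$ points.

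For an interval of level $1,\dots,L-1$, form all sums of norm at most 2 with one summand from the list of each half. Trim them as follows.

1. Sort the sums into $O(L/\delta)$ classes, in each of which $\omega^2$ varies by a factor of at most $1+\delta$.
2. Within a class, consider the orthonormal coordinates of $\Pi_Iw$ and the moments of degree at least 2. Divide the observed range of each quantity into $\lceil CD/\delta\rceil$ equal parts.
3. Keep one vector from each nonempty cell.

By (12), the retained vector matches every vector in its cell. The output consists, over all shifts, of all sums with one summand from each of the two lists of level 1.

We have $R=O(\log^2(L/\eta))$, so each list has at most $\exp(C\log^7(L/\eta))$ members. There are at most $N^2/\tau$ shifts. Since

$$\log^7(L/\eta)\le C\log N+C\log^7(1/\eta),$$

the operation count follows.

Given $c$, choose a shift satisfying (9) and project $c$ onto $H_{\mathrm g}$. Replace each leaf component $c_I$ by $\Pi_Ic_I$. This is a match, because the moments of a leaf depend only on the vectors $E_jc_I$ with $\lambda_j\in I$. Next, round each component to the leaf list, which moves the whole vector by at most $3\delta$. Finally, for $l=L-1,\dots,1$, replace each component of level $l$ by the vector retained from its cell.

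By Lemma 1, $\Psi$ is $C\|\Psi\|$-Lipschitz on the ball of radius 2. Together with Lemma 3, this shows that the squared norm increases by at most $CL\delta$ in total, so all norms stay below 2. The total change of $\Psi$ is at most $C(\sqrt{\tau L}+L\delta)\|\Psi\|$. The resulting vector belongs to the output and has the required properties. □

### 3.2. Testing robust feasibility

**Proposition 4.** *For one-dimensional signals, given $x$, $t>0$ and $\eta\in(0,1/2]$, one can either certify that $F_\gamma(x)\le t$, or find perturbations with $\|\Delta r\|_2\le(1+\eta)\gamma$ and $\|\Delta x\|_2\le\epsilon$ whose residual has norm at least $t$. This takes at most $Cm^C\exp(C\log^7(1/\eta))$ operations.*

**Proof.** *Step 1: a quartic problem on a cone.* Computing $F_0(x)$ is a trust-region subproblem, which reduces to an eigenvalue problem [1]. If $F_0(x)\ge t$, we return its maximizer and $\Delta r=0$.

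Otherwise the form (2) is positive definite for some $\mu$. To see this, take a multiplier for some $t'\in(F_0(x),t)$ and add $(t-t')/2$ to it. The values of $\mu$ for which the form is positive definite make up a bounded interval $(\mu_0-\mu_1,\mu_0+\mu_1)$, whose endpoints are roots of $\det\mathscr A_\mu$.

From now on, norms, orthogonality and eigenvalues in the space of vectors $\xi$ refer to $\|\xi\|^2=\mathscr A_{\mu_0}(\xi)$. The form

$$S(\xi)=\mu_1(s^2-\|u\|_2^2)$$

has its eigenvalues in $[-1,1]$, and has unit eigenvectors $e_\pm$ for the eigenvalues $\pm1$.

Let $N=2(q+m)+1$. For a sequence $w$, write $\hat w_j=\sum_kw_ke^{2\pi\mathrm ijk/N}$. Define real quadratic forms of rank at most four by

$$f_j(\xi)=2N^{-1/2}\operatorname{Re}\big(\hat v_j\,\overline{\hat y_j}\big),\qquad y=y(\xi).$$

All lags that occur satisfy $|k|\le q+m$. For an even sequence $g$ supported on this range,

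$$2v^{\mathrm T}T(g)y(\xi)=\sum_jN^{-1/2}\hat g_j\,f_j(\xi).$$

The map $g\mapsto N^{-1/2}\hat g$ is an isometry onto the real vectors invariant under $j\mapsto-j$, and $f(\xi)=(f_j(\xi))_j$ is such a vector. So the maximum of the last expression over $\|g\|_2\le1$ is $\|f(\xi)\|_2$. Set

$$M=\max\{\|f(\xi)\|_2:\ \|\xi\|=1,\ S(\xi)=0\}.$$

On the cone $S=0$ we have

$$t\|v\|_2^2+ts^2+2v^{\mathrm T}T(r+\Delta r)y(\xi)=\|\xi\|^2+2v^{\mathrm T}T(\Delta r)y(\xi). \tag{13}$$

If $\gamma M\le1$, this expression is nonnegative whenever $\|\Delta r\|_2\le\gamma$. Take $s=\|u\|_2=1$ and minimize over $v$. This bounds the residual by $t$ for $\|\Delta x\|_2=\epsilon$, and convexity gives $F_\gamma(x)\le t$.

It suffices to find a unit vector $\xi$ on the cone with $M':=\|f(\xi)\|_2\ge M/(1+\eta)$. Indeed, if $(1+\eta)\gamma M'<1$, we certify feasibility. Otherwise we can choose $\Delta r$ of norm $1/M'\le(1+\eta)\gamma$ that makes (13) vanish. Since $f(\xi)\neq0$ and $\|u\|_2=|s|$, both $v$ and $s$ are nonzero. The inequality $\|v\|_2^2+s^2\ge2\|v\|_2|s|$ then shows that the residual at $\Delta x=\epsilon u/s$ has norm at least $t$.

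*Step 2: bounds away from the cone.* We use the rotation argument of Sturm and Zhang [20]. If $S(\xi)+S(\xi')=0$, a suitable rotation of the pair $(\xi,\xi')$ puts both vectors on the cone. It preserves the sum of the two values of every quadratic form. Hence

$$\|f(\xi)+f(\xi')\|_2\le M(\|\xi\|^2+\|\xi'\|^2).$$

Apply this to $(e_+,e_-)$ and to $(\xi,|S(\xi)|^{1/2}e_\pm)$ with the appropriate sign. Writing $f^+=f(e_+)$ and $\tilde f(\xi)=f(\xi)-S(\xi)f^+$, we obtain

$$\|\tilde f(\xi)\|_2\le4M\|\xi\|^2,\qquad\|\tilde f(\xi,\xi')\|_2\le4M\|\xi\|\|\xi'\| \tag{14}$$

for all $\xi,\xi'$. Two arguments indicate the associated symmetric bilinear map, and the second bound follows by polarization.

Order an orthonormal eigenbasis of $S$ by decreasing modulus of the eigenvalues, starting with $e_+,e_-$. Let $H_0$ be the span of the first four vectors, and put $H=H_0^\perp$. Let $\sigma$ be the modulus of the fifth eigenvalue. If there are fewer than five, $H_0$ is the whole space and $\sigma=0$.

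On the span of the first five eigenvectors, the matrix of $f_j$ is singular. Therefore the matrix of $\tilde f_j=f_j-f_j^+S$ has norm at least $\sigma|f^+_j|$ there. Summing the squared Frobenius norms over $j$ and using (14) gives

$$\sigma\|f^+\|_2\le20M .$$

For $\xi_0\in H_0$ and $c\in H$ we have $S(\xi_0,c)=0$. Hence

$$\tilde f(\xi_0+c)=\tilde f(\xi_0)+2f(\xi_0,c)+f(c)-\frac{S(c)}{\sigma}\,\sigma f^+, \tag{15}$$

where the last term is omitted if $\sigma=0$. When $\|\xi_0\|,\|c\|\le1$, we have $|S(c)|\le\sigma$, and each of the four vectors

$$\tilde f(\xi_0),\qquad2f(\xi_0,c),\qquad f(c),\qquad\sigma f^+ \tag{16}$$

has norm at most $24M$.

*Step 3: local forms.* Let $c^\circ$ be the orthogonal projection of $c\in H$ onto $H\cap\{s=0\}$. Then $c=s(c)c_0+c^\circ$ for a fixed $c_0\in H$. Let $u^\circ$ be the $u$-component of $c^\circ$, and put $\ell(c)=S(c_0,c+c^\circ)$. By Parseval's identity,

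$$S(c)=s(c)\ell(c)-\frac{\mu_1}{N}\sum_j|\hat u^\circ_j|^2. \tag{17}$$

For $c=(v,s,u)\in H$, define

$$E_jc=(\hat v_j,\hat u_j,s,\ell(c))\in\mathbb C^2\times\mathbb R^2=\mathbb R^6 .$$

Both $\hat y_j$ and $\hat u_j^\circ$ are linear functions of $E_jc$.

The second term of (17) equals $S(c^\circ)$, and its summands have one sign. The first term equals $S(c)-S(c^\circ)$, and we attach it to one index $j$. Thus $S|_H$ is a local form of size at most $3\sigma$. For fixed $\xi_0$ in the unit ball, the seven inner products of the vectors (16) that involve $c$ are also local forms. By the Cauchy–Schwarz inequality, their sizes are at most $CM^2$.

It remains to verify (8), and here we use the Toeplitz structure of the nominal data. Let $V$ consist of the vectors $(v,0,u)\in H$ with $v_{q+m}=u_n=0$ whose forward shift, by one index in both $v$ and $u$, again lies in $H$. This subspace has codimension at most 7 in $H$. For $s=0$,

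$$\|\xi\|^2=t\|v\|_2^2+\mu_0\|u\|_2^2+2\epsilon\sum_{i,j}v_i\,r(i-j)\,u_j ,$$

so the shift is isometric on $V$. Extend it by zero to a partial isometry $Y$ of $H$, and put $J=(Y+Y^*)/2$. Then $\|J\|\le1$.

On $V\cap YV$, the operator $J$ averages the forward and backward shifts, and hence multiplies $\hat v_j$ and $\hat u_j$ by $\lambda_j$. Adding the conditions $\ell(c)=\ell(Jc)=0$ gives a subspace of codimension at most 16 on which (8) holds.

*Step 4: the search.* Let $\eta'=\eta^2/C$. For each $\xi_0$ in an $\eta'$-net of the unit ball of $H_0$, apply Proposition 3 with accuracy $\eta'$ to the eight forms of Step 3. Collect all resulting vectors $\xi_0+c'$.

Decompose a maximizer for $M$ along $H_0\oplus H$. Replace its first component by a net point and its second by the corresponding member of the list. By (14) and (15), this gives a collected vector $\xi$ with

$$\|\xi\|^2\le1+C\eta',\qquad|S(\xi)|\le C\eta',\qquad\|\tilde f(\xi)\|_2^2\ge(1-C\eta')M^2 .$$

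Every collected vector can be moved onto the cone by changing its $e_+$ or $e_-$ coordinate by at most $|S(\xi)|^{1/2}$. We do this, normalize the nonzero results, and keep the best. Since $f=\tilde f$ on the cone, (14) gives

$$M'\ge(1-C\sqrt{\eta'})M\ge M/(1+\eta).$$

The net has $O(\eta'^{-4})$ points and $N\le4m+1$, which proves the operation count. □

### 3.3. Computing the robust solution

**Proof of Theorem 3.** Put $\gamma'=(1+\eta)\gamma$ and $K=\sqrt N(\|r\|_2+2\gamma)$. The function $F_{\gamma'}$ is $K$-Lipschitz, and $F_{\gamma'}(0)\le t_0:=K(1+\epsilon)$. The lags in the last row of $T$ are distinct and nonnegative, so $F_{\gamma'}(x)\ge\gamma\|x\|_2/\sqrt2$. Thus $F_{\gamma'}$ has a minimizer $x^*$ of norm at most $\sqrt2\,t_0/\gamma$.

For fixed $t\in(0,t_0]$, run the ellipsoid method [9], applying Proposition 4 at each center $x$. If feasibility is not certified, the returned perturbations define a convex residual function that is bounded above by $F_{\gamma'}$ and is at least $t$ at $x$. Its subgradient gives a cut retaining the set $\{F_{\gamma'}<t\}$, or shows that this set is empty.

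If $t\ge\mathrm{Opt}(\gamma')+\beta/2$, that set contains the open ball of radius $\beta/(2K)$ about $x^*$. The volume bound of the ellipsoid method then forces a certificate $F_\gamma(x)\le t$ within $C(m\Lambda)^C$ steps. Hence failure within that many steps proves $t<\mathrm{Opt}(\gamma')+\beta/2$.

Starting from the feasible pair $(0,t_0)$, bisect on $t$ to accuracy $\beta/2$. The last certified pair satisfies Definition 1 with $\alpha=1+\eta$. □

## 4. Conclusions

For Y ule–Walker equations with Euclidean bounds on both errors, the dimension of the signal determines how far the approximation of [17] can be improved. In one dimension its level of conservatism can be of order $\sqrt m$, while the infimum of the levels attainable at polynomial cost in real arithmetic is 1. In two dimensions, no polynomial-time method has a bounded level unless ETH fails.

We have not analyzed the scheme of Section 3 in finite precision, and its constants are very large. Our results do not cover interval bounds on the autocorrelations, or the lag-dependent weights induced by the Frobenius norm of $T(\Delta r)$. We also leave open whether the one-dimensional problem can be solved exactly in polynomial time.
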